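# Exact Dimension Recovery by Gaussian Variational Estimation for the Multidimensional 2PL Model with Bounded Logits

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploratory item factor analysis requires the number of latent traits, which is usually chosen by comparing penalized fits. We show that the lower bound maximized by the Gaussian variational EM (GVEM) algorithm makes this choice without a penalty. The setting is the multidimensional two-parameter logistic model with bounded true parameters and no item whose discrimination and intercept are both near zero. The local variational parameters are restricted to a sufficiently large bounded interval. Suppose that the ratio of persons to items and the smallest singular value of the true loading matrix both exceed a constant. Then, except with probability exponentially small in the number of persons, every global maximizer fitted with at least the true number of factors has exactly the true rank. The maximizer is unique up to rotation and zero columns, is close to the truth, and can be recognized among the fixed points of the algorithm by two inequalities. The test length need not grow. Neither of the two size conditions can be dropped.

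**Keywords:** Multidimensional IRT, Variational Inference, Test Dimensionality, Overfactoring

## 1 Introduction

Many educational and psychological tests measure several abilities at once, and an exploratory analysis has to decide how many. In the multidimensional two-parameter logistic (M2PL) model, $N$ persons answer $J$ items. Given the traits $\theta_i\in\mathbb R^K$, the responses are independent, with

$$P(Y_{ij}=1\mid\theta_i)=\frac{\exp(\alpha_j^\top\theta_i-b_j)}{1+\exp(\alpha_j^\top\theta_i-b_j)}.\tag{1}$$

The marginal likelihood involves $K$-dimensional integrals. Cho, Wang, Zhang, and Xu (2021) replaced it by a lower bound built on the inequality of Jaakkola and Jordan (2000). The resulting Gaussian variational EM (GVEM) algorithm has closed-form updates. They gave an error bound for known $K$, and used simulation to study information criteria for choosing $K$. Later work has treated the looseness of the bound as a source of bias to be removed (Ma, Ouyang, Wang, & Xu, 2024).

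Recent theory for marginal likelihood estimation (Cui & Xu, 2026) and for gradient methods (Huang & Gu, 2026) also takes the dimension as given. To select it, Chen and Li (2022) proved the consistency of a joint-likelihood information criterion. Their result allows missing data and tests with more items than persons. When $N\ge J$, it requires the test length, the penalty per person and the strength of the weakest factor all to diverge. Suzuki (2026) studied selection by a singular BIC.

Variational methods are known to switch off components in other models. Nakajima, Tomioka, Sugiyama, and Babacan (2012) proved dimension recovery for variational Bayesian principal component analysis, which has Gaussian data, priors on both matrix factors and an explicit solution. Wang and Stephens (2021) connected pruning in matrix factorization with the exactness of the variational bound at rank zero. For binary data, Sicks, Korn, and Schwaar (2020) used an explicit lower bound to guide the choice of dimension. Lucas, Tucker, Grosse, and Norouzi (2019) noted the difficulty of extending their analysis of stationary points from Gaussian to Bernoulli responses. GVEM has no prior on the loadings, does not factorize the posterior across traits, and has no explicit solution.

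In this paper we show that the looseness of the Jaakkola–Jordan bound is enough to recover the dimension exactly. We assume bounded true parameters, bounded local variational parameters and nondegenerate items. If $N/J$ and the strength of the weakest factor exceed a constant, all surplus factors vanish at the global maximizer with high probability, however many are fitted. Under the same conditions the maximizer is essentially unique, and we characterize it among all fixed points. The price is that sufficiently weak factors are never detected, at any sample size.

Section 2 describes the bound and the mechanism behind the result. Section 3 states the theorems and their limits, and Section 4 discusses what remains open. The proofs are in the Supplementary Material.

## 2 The GVEM Lower Bound

Write $\langle\cdot\rangle$ for the average over persons, and let $A$ be the $J\times K$ matrix with rows $\alpha_j^\top$. Put

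$$\Lambda(x)=\log\{2\cosh(x/2)\},\qquad \omega(x)=\frac{\tanh(x/2)}{2x},\qquad \kappa_{ij}=Y_{ij}-\tfrac12,$$

with $\omega(0)=1/4$. Person $i$ has a variational distribution $q_i=N(\mu_i,\Sigma_i)$. Under it, the logit of item $j$ has mean $m_{ij}=\alpha_j^\top\mu_i-b_j$ and variance $v_{ij}=\alpha_j^\top\Sigma_i\alpha_j$. Let $KL(q)$ denote the Kullback–Leibler divergence of $q$ from the standard normal distribution. The exploratory GVEM lower bound, divided by $N$, is

$$\mathcal E=\Big\langle\sum_{j=1}^J\Big\{\kappa_{ij}m_{ij}-\Lambda(\xi_{ij})-\tfrac12\omega(\xi_{ij})(m_{ij}^2+v_{ij}-\xi_{ij}^2)\Big\}-KL(q_i)\Big\rangle.\tag{2}$$

This is a valid lower bound for all values of the local parameters $\xi_{ij}$. **Throughout, we restrict $\xi_{ij}$ to a fixed interval $[0,R]$.** The restriction plays the role of the bounded parameter spaces of Chen and Li (2022) and Cui and Xu (2026). No constraint is placed on $A$, $b$ or the Gaussian distributions $q_i$.

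### 2.1 Algorithm Details

Let $\omega_{ij}=\omega(\xi_{ij})$ and $\Omega_i=\operatorname{diag}(\omega_{i1},\dots,\omega_{iJ})$. The algorithm cycles through

$$\begin{aligned}
&\Sigma_i=(I+A^\top\Omega_iA)^{-1},\qquad \mu_i=\Sigma_iA^\top(\kappa_i+\Omega_ib),\\
&\alpha_j=\langle\omega_{ij}(\Sigma_i+\mu_i\mu_i^\top)\rangle^{-1}\langle(\kappa_{ij}+\omega_{ij}b_j)\mu_i\rangle,\\
&b_j=\langle\omega_{ij}\alpha_j^\top\mu_i-\kappa_{ij}\rangle/\langle\omega_{ij}\rangle,\qquad \xi_{ij}=\min\{R,(m_{ij}^2+v_{ij})^{1/2}\}.
\end{aligned}$$

Apart from the cap $R$, these are the updates of Cho et al. (2021). Each gives the unique maximizer of (2) in its block of variables.

Put $G=AA^\top$, and write $W_D=(D^{-1}+G)^{-1}$ for a positive diagonal matrix $D$. Define

$$r_i=\kappa_i-\Omega_im_i,\qquad S=\langle r_ir_i^\top\rangle,\qquad W=\langle W_{\Omega_i}\rangle,\qquad W_0=(4I+G)^{-1}.$$

We call $\lambda_j=(GW_0)_{jj}\in[0,1)$ the *leverage* of item $j$. Since $W_{\Omega_i}A=\Omega_iA\Sigma_i$, every fixed point satisfies

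$$\mu_i=A^\top r_i,\qquad\langle r_i\rangle=0,\qquad(S-W)A=0,\qquad\langle\mu_i\mu_i^\top+\Sigma_i\rangle=I.\tag{3}$$

The last identity follows by multiplying the third by $A^\top$.

### 2.2 Adding a Factor

For fixed $\xi$, the maximum of (2) over the $q_i$ is

$$\text{const}(\xi)-\tfrac12\big\langle\log\det(I+\Omega_iG)+(\Omega_i^{-1}\kappa_i+b)^\top W_{\Omega_i}(\Omega_i^{-1}\kappa_i+b)\big\rangle.\tag{4}$$

On a superlevel set of $\mathcal E$, this formula bounds $G$ and $b$. Each $KL(q_i)$ is also bounded there, because the item terms in (2) are nonpositive. Superlevel sets are therefore compact for each $K$. Since (4) depends on $A$ only through $G$, the maximum $\mathcal E_{\max}$ over all $K$ is attained at $K=J$.

At a fixed point, $r_i=W_{\Omega_i}(\Omega_i^{-1}\kappa_i+b)$. By the Sherman–Morrison formula, appending a column $u$ to $A$ changes (4) by

$$\frac12\Big\langle\frac{(u^\top r_i)^2}{1+u^\top W_{\Omega_i}u}-\log(1+u^\top W_{\Omega_i}u)\Big\rangle=\tfrac12u^\top(S-W)u+O(\|u\|^4).\tag{5}$$

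Hence $S\preceq W\preceq I/4$ at any local maximizer with $\operatorname{rank}A<K$.

The mechanism of the paper is already visible at $A=0$. If the cap is inactive, $S$ is then the sample covariance matrix of the responses. For the exact marginal likelihood, the leading term corresponding to (5) is $\frac12u^\top(S-\operatorname{diag}S)u$. It is positive for some $u$ unless all sample covariances between items vanish. For GVEM, the matrix $\operatorname{diag}S$ is replaced by $\operatorname{diag}(S_{jj}\sinh(b_j)/b_j)$, because

$$\omega(x)/\Lambda''(x)=\sinh(x)/x>1\qquad(x\neq0).\tag{6}$$

A new factor must therefore overcome a margin that does not shrink with $N$. Our task is to show that this margin survives the estimation of the true factors, and that it governs the global maximum.

## 3 Dimension Recovery for the M2PL Model

### 3.1 Theoretical Properties

Let the data follow (1) with $K^*$ factors and parameters $A^*,b^*$. We condition on the true traits $\theta_i\in\mathbb R^{K^*}$, normalized so that $\langle\theta_i\rangle=0$ and $\langle\theta_i\theta_i^\top\rangle=I$. The true logits are $m_i^*=A^*\theta_i-b^*$. Let $\sigma$ be the $K^*$th singular value of $A^*$, with $\sigma=\infty$ if $K^*=0$. For some constant $C_0$, we assume the following.

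**(A1).** $\|\theta_i\|$, $\|\alpha_j^*\|$ and $|b_j^*|$ are at most $C_0$ for all $i,j$, and $R\ge C_0^2+C_0+1$.

**(A2).** $\|\alpha_j^*\|^2+b_j^{*2}\ge1/C_0$ for all $j$.

Condition (A2) excludes items that are nearly fair coin flips for everyone, since the margin in (6) vanishes for them.

**Theorem 1.** *Suppose that (A1) and (A2) hold. For every $\epsilon_0>0$ there are constants $C_1,c_1>0$, depending only on $(\epsilon_0,C_0,R,K^*)$, with the following property. If*

$$N\ge C_1J\qquad\text{and}\qquad\sigma\ge C_1,$$

*then, with probability at least $1-e^{-c_1N}$, the following hold simultaneously for all $K\ge K^*$.*

1. *Every global maximizer of (2) with $\xi_{ij}\in[0,R]$ satisfies $\operatorname{rank}\hat A=K^*$.*
2. *The pair $(\hat A\hat A^\top,\hat b)$ is the same for all maximizers and all $K\ge K^*$.*
3. *After rotating $\hat A$ and deleting its zero columns, there is a $K^*\times K^*$ matrix $T$ such that*
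$$\|\hat AT-A^*\|_F+\|\hat b-b^*\|+\|TT^\top-I\|\le\epsilon_0.$$

**Remark 1.** The number of fitted factors is unrestricted and may equal or exceed $J$. The theorem covers a fixed test with $N\to\infty$, as well as $J$ proportional to $N$. Pervasive factors have $\sigma^2$ of order $J$, whereas a large constant suffices here. The errors in part 3 are totals over all items.

The next theorem identifies this estimator among the possible outputs of the algorithm.

**Theorem 2.** *There is a constant $c_0>0$, depending only on $(C_0,R,K^*)$, such that the constants and the event in Theorem 1 can be chosen to make the following equivalent, for every fixed point with any number of factors:*

- *(a) $\mathcal E=\mathcal E_{\max}$;*
- *(b) $\mathcal E\ge\mathcal E_{\max}-c_0$;*
- *(c) $\|S\|\le3$ and $\max_j\lambda_j\le c_0$.*

*On this event, if a run of the algorithm ever reaches $\mathcal E\ge\mathcal E_{\max}-c_0$, then its iterates $(AA^\top,b)$ converge to $(\hat A\hat A^\top,\hat b)$.*

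**Remark 2.** The quantities in (c) are computed from the fitted model alone. For $K\ge J$, every local maximizer has $\|S\|\le1/4$, by (5) if $\operatorname{rank}A<J$ and by (3) otherwise. A nonglobal local maximizer must then contain an item of high leverage. The use of rank deficiency to certify optimality is familiar from Burer and Monteiro (2005). The leverage condition resembles incoherence in matrix completion (Ge, Lee, & Ma, 2016).

For stronger factors, the cap is inactive at the solution.

**Proposition 1.** *The constant $C_1$ in Theorem 1 can be chosen so that, if also $\sigma^2\ge C_1(\sqrt J+\log N)$, then $\max_{i,j}\hat\xi_{ij}<R$ with probability at least $1-e^{-c_1N}-1/N$. The estimator is then a fixed point of the original, uncapped algorithm.*

### 3.2 Limits of Dimension Recovery

Both size conditions in Theorem 1 are needed, up to the values of the constants.

**Proposition 2.** *Under the conditions of Theorem 1, suppose that the responses are instead generated independently with logits $m_i^*+u_i$, where the $u_i$ are nonrandom and $\langle\|u_i\|^2\rangle\le c_1$. Then the conclusions of Theorems 1 and 2 hold with probability at least $1-e^{-c_1N/4}$.*

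**Remark 3.** Small departures from the model therefore do not inflate the estimated dimension, however large $N$ is. This is in the spirit of essential dimensionality (Stout, 1990). For the same reason, a real additional factor is missed if it has standardized scores and squared loadings summing to at most $c_1$. Subtracting from the maximized bound a penalty that increases with $K$ cannot recover that factor, because the maximized bound is constant for $K\ge K^*$.

**Proposition 3.** *Suppose that (A1) holds. There is a constant $c>0$, depending only on $(C_0,R)$, such that if $N\le cJ$, then with probability at least $1-2e^{-J}$ every global maximizer, for every $K$, has $\operatorname{rank}\hat A\ge\min(K,cN-1)$.*

## 4 Discussions

Under (A1) and (A2), with enough persons per item and sufficiently strong factors, maximizing the capped GVEM bound in one overfactored model gives both the dimension and the item parameters. The looseness of the bound acts as a threshold on factor strength. Section 2.2 shows that the exact likelihood has no such threshold, so methods that tighten the bound to reduce bias may weaken this property.

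Several questions remain. We have not proved that the algorithm reaches the maximizer from every start, and Theorem 2 leaves open whether local maxima with high leverages exist. Global optimality is proved only with the cap in place. The constants are not computed, and we report no simulations. By Proposition 3, a transition occurs as $N/J$ grows, and it would be useful to locate it. Unbounded traits and the three-parameter model are not covered.

## Supplementary Material

After preliminaries in S.1 and S.2, Section S.3 shows that there is essentially at most one fixed point with $\|S\|\le3$ and small leverages, and that it has rank $K^*$. Section S.4 shows that every nearly optimal fixed point is of this kind. Section S.5 deduces the stated results.

### S.1 Preliminaries

Constants $C,c>0$ depend only on $(C_0,R,K^*)$, and $a\lesssim b$ means $a\le Cb$. Fix a sufficiently small $\varepsilon>0$, and assume $\sigma\ge1/\varepsilon$ and $N\ge C_\varepsilon J$. The symbol $o(1)$ denotes a quantity bounded by a function of $\varepsilon$ that tends to zero with $\varepsilon$, uniformly in $N,J,K$.

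We often omit the index $i$. The norm $\|\cdot\|$ is the Euclidean or operator norm. We write $\|x\|_N^2=\langle\|x_i\|^2\rangle$, with the Frobenius norm inside when the $x_i$ are matrices. Define

$$e_i=\kappa_i-\Lambda'(m_i^*),\quad F_i=\operatorname{diag}\Lambda''(m_i^*),\quad\Omega_i^*=\operatorname{diag}\omega(m_i^*),\quad\Delta_i=m_i-m_i^*,$$

$$\tilde\theta_i=(\theta_i^\top,1)^\top,\qquad d=\sum_j\lambda_j,\qquad h=\sum_j\lambda_j^2\le d.$$

The errors $e_{ij}$ are independent and centered, and $e_i$ has covariance $F_i$. Also $\langle\tilde\theta\tilde\theta^\top\rangle=I$. Every $y$ in the column space of $A^*$ satisfies $\|y\|_\infty\lesssim\varepsilon\|y\|$.

Let $\varphi(t)=\Lambda(\sqrt t)$. The expansion $2\varphi'(t)=\omega(\sqrt t)=\sum_{k\ge1}2/\{t+(2k-1)^2\pi^2\}$ shows that $\varphi$ is smooth on $[0,\infty)$ with $\varphi''<0$. Maximizing over $\xi$ turns an item term of (2) into $\kappa m-\Psi(m^2+v)$. Here $\Psi$ is concave, equals $\varphi$ on $[0,R^2]$, and follows its tangent line beyond.

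In any dimension, $z\mapsto\Psi(\|z\|^2)$ has a Lipschitz gradient, and its Hessian lies between $cI$ and $I/4$ almost everywhere. Indeed, the eigenvalues are $\Lambda''(\|z\|)$ and $\omega(\|z\|)$ for $\|z\|<R$, and $\omega(R)$ for $\|z\|>R$.

For $X\sim N(m,v)$ with $v\le C$, we have

$$\Psi(m^2+v)\ge E\Lambda(X)+cv^2.\tag{S1}$$

To see this, put $t_0=\min(m^2+v,R^2)$. Then

$$\Psi(m^2+v)-E\Lambda(X)=E\{\varphi(t_0)+\varphi'(t_0)(X^2-t_0)-\varphi(X^2)\}\ge cE\min\{(X^2-t_0)^2,1\}.$$

With probability at least $1/2$, both $|X-\sqrt{t_0}|$ and $|X+\sqrt{t_0}|$ are at least $c\sqrt v$. This gives (S1).

For diagonal $D$ with $cI\preceq D\preceq I/4$, direct calculation gives

$$\begin{gathered}W_D=\{I+W_D(4I-D^{-1})\}W_0,\qquad A^\top W_D=(I+A^\top DA)^{-1}A^\top D,\\ \alpha_j^\top(I+A^\top DA)^{-1}\alpha_j\asymp\lambda_j.\end{gathered}\tag{S2}$$

Thus $\|W_Du\|\lesssim\|W_0u\|$, and column $j$ of $A^\top W_D$ has norm $\lesssim\sqrt{\lambda_j}$. At a fixed point, $v_{ij}\asymp\lambda_j$.

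Rotating a fixed point or appending zero columns gives another fixed point with the same value. We may therefore write $A=[A_1,U]$, with orthogonal columns of decreasing length and $K^*$ columns in $A_1$. Split the latent vector under $q_i$ accordingly as $(t,z)$. Put

$$T=\langle E_q(t)\,\theta^\top\rangle,\qquad\rho^2=1+d+\|\Delta\|_N^2.$$

**Lemma S1.** *At a fixed point, $\|T\|\le1$ and $\|U\|_F+\|b-b^*\|+\|A_1T-A^*\|_F\lesssim\rho$. If $\rho\lesssim1$, then the rows of $A_1$ are bounded, its singular values are at least $\sigma/2$, and*

$$\langle E_q\|t-T\theta\|^2\rangle+\|TT^\top-I\|\lesssim\varepsilon^2.$$

*Proof.* By (3), $(t,z)$ has mean zero and identity covariance under $\langle E_q\,\cdot\rangle$. Hence $\|T\|\le1$. Also

$$\langle E_q\|A_1t+Uz-A^*\theta-(b-b^*)\|^2\rangle=\|\Delta\|_N^2+\Big\langle\sum_jv_{ij}\Big\rangle\lesssim\rho^2.$$

Taking the mean bounds $b-b^*$. Projecting off the column space of $A^*$ shows that $A$ is within $C\rho$ of a matrix of rank at most $K^*$, in Frobenius norm. So $\|U\|_F\lesssim\rho$ by the Eckart–Young theorem. Removing these two terms and regressing on $\theta$ gives

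$$\|A_1T-A^*\|_F^2+\langle E_q\|A_1(t-T\theta)\|^2\rangle\lesssim\rho^2.$$

The singular values of $A_1$ are therefore at least $\sigma-C\rho$. The remaining claims follow from this display and the identity $I=TT^\top+\langle E_q(t-T\theta)(t-T\theta)^\top\rangle$. ∎

The next lemma extends the margin (6) to every loading matrix.

**Lemma S2.** *For every $A$, $\ \langle W_{\Omega^*}-W_FF^{-1}W_F\rangle\succeq cW_0$.*

*Proof.* Let $\Gamma=F^{-1}-\Omega^{*-1}$. By (6), $\Gamma\succeq c\operatorname{diag}(m^{*2})$. The resolvent identity gives

$$W_{\Omega^*}-W_F=W_F\Gamma W_F+W_F\Gamma W_{\Omega^*}\Gamma W_F\succeq W_F\Gamma W_F.$$

Fix $u$, and put $y=W_Fu$ and $y_0=W_0u$. With $\circ$ denoting the entrywise product,

$$u^\top(W_{\Omega^*}-W_FF^{-1}W_F)u\ge c\|m^*\circ y\|^2+\|A^\top y\|^2.$$

Now $y_0-y=W_0(F^{-1}-4I)y$, and $0\preceq F^{-1}-4I\preceq C\operatorname{diag}(m^{*2})$. Therefore $\|y_0-y\|+\|A^\top(y_0-y)\|\lesssim\|m^*\circ y\|$. The last display is thus at least $c(\|m^*\circ y_0\|^2+\|A^\top y_0\|^2)$.

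The vector $y_0$ does not depend on the person, and $\langle m_{ij}^{*2}\rangle\ge1/C_0$ by (A2). Averaging gives the lower bound $c(4\|y_0\|^2+\|A^\top y_0\|^2)=c\,u^\top W_0u$. ∎

### S.2 Two Uniform Probability Bounds

An $N\times J$ matrix with independent centered entries bounded by one has norm at most $C(\sqrt N+\sqrt J+s)$ with probability at least $1-2e^{-s^2}$ (Vershynin, 2018, Theorem 4.4.5). In particular, $\|\langle ee^\top\rangle\|\le C$ with probability at least $1-2e^{-N}$.

For an $\mathbb R^J$-valued function $f$ on the ball $\|\theta\|\le C_0+1$, let $\|f\|_{\rm sm}$ be the supremum of the norms of its partial derivatives of orders $0,\dots,K^*+1$.

**Lemma S3.** *With probability at least $1-e^{-c_\varepsilon N}$, for all $f$ with $\|f\|_{\rm sm}\le1$ and all $a\ge0$, the variables $X_i=f(\theta_i)^\top e_i$ satisfy*

$$|\langle X\rangle|\le\varepsilon,\qquad|\langle X^2-f^\top Ff\rangle|\le\varepsilon,\qquad\langle\min(X^2,aX^4)\rangle\lesssim a+\varepsilon.$$

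*Proof.* Multiply $f$ by a fixed smooth cutoff and expand it in a Fourier series. On $\|\theta\|\le C_0$ this gives $f=\sum_kf_k\phi_k$, with fixed functions $|\phi_k|\le1$ and summable bounds $\|f_k\|\lesssim(1+\|k\|)^{-K^*-1}$. On the event $\|\langle ee^\top\rangle\|\le C$, we have $\|X\|_N\lesssim\sum_k\|f_k\|$. Truncating the series and discretizing the remaining coefficients gives a $c\varepsilon$-net of the class, in this coefficient norm, with at most $e^{C_\varepsilon J}$ elements.

For fixed $f$, the $X_i$ are independent and uniformly sub-Gaussian. By the Hoeffding and Bernstein inequalities, each of the three averages is within $\varepsilon/2$ of its expectation, except with probability $2e^{-c\varepsilon^2N}$. Also $E\min(X_i^2,aX_i^4)\lesssim a$.

Take a union bound over the net and over $a\in\{\varepsilon,2\varepsilon,\dots,\lceil1/\varepsilon\rceil\varepsilon\}$, with $N/J$ large enough. The bounds extend to all $f$, because $x\mapsto\min(x^2,ax^4)^{1/2}$ is 2-Lipschitz. They extend to all $a\le1$ by monotonicity, and to $a>1$ by the second bound. ∎

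For any $A$, define the *linearized residual* and *linearized logit error*

$$w_i=W_{F_i}F_i^{-1}e_i,\qquad x_i=Gw_i,\qquad\text{so that}\quad e_i=w_i+F_ix_i.$$

As functions of $\theta$, the matrices $F$, $F^{-1}$ and $W_F$ have bounded derivatives of each fixed order, uniformly in $A$. For $W_F$ this follows from $\partial W_F=-W_F(\partial F^{-1})W_F$. By (S2), $u^\top w=f(\theta)^\top e$ with $\|f\|_{\rm sm}\lesssim\|W_0u\|$. Taking $u$ to be column $j$ of $G$ represents $x_{ij}$ in this form, with $\|f\|_{\rm sm}^2\lesssim\lambda_j$. Lemmas S2 and S3 now give, simultaneously for all $A$,

$$\begin{gathered}
\|\langle w\tilde\theta^\top\rangle\|_F+\|\langle x\tilde\theta^\top\rangle\|_F\lesssim\varepsilon,\qquad\Big\langle\sum_j\min(x_{ij}^2,x_{ij}^4)\Big\rangle\lesssim h+\varepsilon d,\\
\langle ww^\top\rangle\preceq CW_0^2,\qquad\langle ww^\top\rangle\preceq\langle W_{\Omega^*}\rangle-cW_0.
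\end{gathered}\tag{S3}$$

In particular, $\langle xx^\top\rangle$ and $A^\top\langle ww^\top\rangle A$ have bounded norms and traces $\lesssim d$.

We also need uniform integrability. Put $\varrho(s)=s^2\min(1,\varepsilon s)$. If $y_{ij}=f_j(\theta_i)^\top e_i$ and $\sum_j\|f_j\|_{\rm sm}^2\lesssim1$, then

$$\|y\|_N\lesssim1,\qquad\langle\varrho(\|y\|)\rangle=o(1).\tag{S4}$$

Indeed, $\|y\|^2$ is at most a constant times a convex combination of squares $X^2$ from Lemma S3. The function $\min(s,\varepsilon^2s^2)$ is within a factor of two of the convex function $\varepsilon^2s^2/(1+\varepsilon^2s)$. Jensen's inequality gives $\langle\min(\|y\|^2,\varepsilon^2\|y\|^4)\rangle\lesssim\varepsilon$, and the Cauchy–Schwarz inequality gives (S4).

Next, write the log-likelihood ratio of the logits $m_i^*+\zeta$ against $m_i^*$ as

$$\ell_i(\zeta)=e_i^\top\zeta-\beta_i(\zeta),\qquad\beta_i(\zeta)=\sum_j\{\Lambda(m_{ij}^*+\zeta_j)-\Lambda(m_{ij}^*)-\Lambda'(m_{ij}^*)\zeta_j\}.$$

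We have $\|\nabla\beta_i(\zeta)\|\le\|\zeta\|/4$. The following lemma combines a PAC-Bayesian change of measure (Catoni, 2007) with a Gaussian form of Maurey's sampling argument (Pisier, 1981). The sampling step removes all dependence on the number of columns.

**Lemma S4.** *Let $M_i$ be nonrandom $J\times J$ matrices with $\|M_i\|\le C$. With probability at least $1-e^{-c_\varepsilon N}$, for all $k$, all $B\in\mathbb R^{J\times(K^*+1)}$ and $U\in\mathbb R^{J\times k}$, and all nondegenerate Gaussian laws $q_i$ on $\mathbb R^k$,*

$$\langle E_q\,\ell(M(B\tilde\theta+Uz))\rangle\le\langle KL(q)\rangle+\varepsilon n,$$

*where $n=1+\|B\|_F^2+\|U\|_F^2+\langle KL(q)+E_q\|Uz\|^2\rangle$.*

*Proof.* Round $n$ up to an integer, fix $a\in(0,1)$, and put $l=\lceil n/a\rceil$. After padding and rotating, $U=[U',U'']$, where $U'$ has $l$ columns and $\|U''\|^2\le a$. Split $z=(z',z'')$ accordingly, and write $z''=\mu''+\Sigma''^{1/2}g$ with $g$ standard normal. The chain rule and the inequality $(\sqrt s-1)^2\le s-1-\log s$ give

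$$KL(q)\ge\tfrac12\|\mu''\|^2+\tfrac12\|\Sigma''^{1/2}-I\|_F^2+E\,KL\{q(z'\mid g)\}.\tag{S5}$$

Let $\Xi$ be a standard Gaussian matrix with $l$ columns and one row for each coordinate of $z''$, shared by all persons. Independently draw $\gamma_i\sim N(0,I_l)$, and set

$$g_i=\Xi\gamma_i/\|\gamma_i\|,\qquad y_i=\Xi^\top\mu_i''/\sqrt l+\gamma_i.$$

Each $g_i$ is standard normal and independent of $\gamma_i$. Draw the $z_i'$ conditionally independently from $q_i(z'\mid g_i)$. The vector

$$U''(\Xi y/\sqrt l-z'')=U''(\Xi\Xi^\top/l-I)\mu''+(\|\gamma\|/\sqrt l-1)U''g+U''(I-\Sigma''^{1/2})g$$

has mean zero. Its three terms have second moments at most $2a\|\mu''\|^2$, $2a$ and $2a\,KL(q)$.

With a further independent standard Gaussian matrix $\Xi'$, define

$$\mathcal A=[B,\;U',\;U''\Xi/\sqrt l]+aJ^{-1/2}\Xi',\qquad\tilde\zeta_i=M_i\mathcal A\,(\tilde\theta_i^\top,z_i'^\top,y_i^\top)^\top.$$

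The term involving $\Xi'$ is centered, with average second moment $\lesssim a^2(l+n)\lesssim an$. Thus $\tilde\zeta_i$ has the same mean as $\zeta_i=M_i(B\tilde\theta_i+Uz_i)$, and $\langle E\|\tilde\zeta-\zeta\|^2\rangle\lesssim an$. Since $\langle E\|\zeta\|^2\rangle\lesssim n$, the gradient bound for $\beta$ yields

$$\langle E\ell(\zeta)\rangle\le\langle E\ell(\tilde\zeta)\rangle+C\sqrt a\,n.$$

Let $\mathbb Q$ be the joint law of $\mathcal A$ and all pairs $(z_i',y_i)$. Let $\mathbb P_n$ make the entries of $\mathcal A$ independent $N(0,a^2/J)$ and the pairs independent standard normal. Conditioning on $\Xi$, and using convexity of the divergence and (S5), gives

$$KL(\mathbb Q\,\|\,\mathbb P_n)\le Jn/(2a^2)+N\langle KL(q)\rangle.$$

The law $\mathbb P_n$ depends on $B,U,q$ only through the integer $n$. For fixed $n$, the variable $E_{\mathbb P_n}\exp\sum_i\ell_i(\tilde\zeta_i)$ has expectation one over the data. By Markov's inequality, it is at most $e^{aNn}$ for every $n$, except with probability $\sum_{n\ge1}e^{-aNn}$. The inequality $E_{\mathbb Q}f\le KL(\mathbb Q\|\mathbb P_n)+\log E_{\mathbb P_n}e^f$ now gives

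$$\langle E\ell(\zeta)\rangle\le\langle KL(q)\rangle+n\{J/(2a^2N)+a+C\sqrt a\}.$$

Choose $a$ small, and then $N/J$ large. ∎

Put $V_i^*=A^*(A^{*\top}F_iA^*)^{-1}A^{*\top}$ and $\Pi_i=I-V_i^*F_i$. These matrices are unchanged if $A^*$ is replaced by an orthonormal basis of its column space. So they have bounded derivatives in $\theta$, and (S4) applies to $x_i^*=V_i^*e_i$.

From now on we work on the event of Lemma S3 and the events of Lemma S4 for $M_i=I$ and $M_i=\Pi_i$. Sections S.3 and S.4 are deterministic on this event.

### S.3 Fixed Points with Small Leverages

**Lemma S5.** *Every fixed point with $\|S\|\le3$ satisfies $\rho^2\lesssim1+h$. There is a constant $c_*>0$ such that, if also $\max_j\lambda_j\le c_*$, then*

$$\operatorname{rank}A=K^*,\qquad\rho\lesssim1,\qquad\max_j\lambda_j\lesssim\varepsilon^2,\qquad\|A_1T-A^*\|_F+\|b-b^*\|=o(1).$$

*Proof.* Put $\delta^2=h+\varepsilon(1+d)$, $s=r-w$ and $\tilde\Delta=\Delta-x$.

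*Step 1: linearization.* Let $\psi_{ij}(y)=2y\Psi'(y^2+v_{ij})$, so that $r=\kappa-\psi(m)$. Each $\psi_{ij}$ has slopes in $[c,1/4]$. Define

$$\nu=\psi(m^*+x)-\Lambda'(m^*)-Fx.$$

The function $\Psi'$ is Lipschitz and is constant beyond $R^2$, and $|m_{ij}^*|\le R-1$. Hence $|\nu_{ij}|\lesssim\min(|x_{ij}|,x_{ij}^2)+v_{ij}$, and (S3) gives $\|\nu\|_N\lesssim\delta$. Since $s=-\{\psi(m)-\psi(m^*+x)\}-\nu$, each person satisfies

$$\|s\|\le\|\tilde\Delta\|+\|\nu\|,\qquad s^\top\tilde\Delta\le-c\|\tilde\Delta\|^2+\|\nu\|\|\tilde\Delta\|,\qquad\tilde\Delta=Gs-b-m^*.\tag{S6}$$

For an array $y_i$, let $y_i^\perp=y_i-\langle y\tilde\theta^\top\rangle\tilde\theta_i$ be its residual from regression on $\tilde\theta$. Then $\tilde\Delta^\perp=Gs^\perp$, so

$$\langle s^\top\tilde\Delta\rangle=\operatorname{tr}\{\langle s\tilde\theta^\top\rangle^\top\langle\tilde\Delta\tilde\theta^\top\rangle\}+\|A^\top s^\perp\|_N^2.$$

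Together with (S6), this gives

$$c\|\tilde\Delta\|_N^2+\|A^\top s^\perp\|_N^2\le\big(\|\langle s\tilde\theta^\top\rangle\|_F+\|\nu\|_N\big)\|\tilde\Delta\|_N.$$

By (3),

$$\langle r\theta^\top\rangle A^{*\top}=\langle rm^{*\top}\rangle=WG-\langle rx^\top\rangle-\langle r\tilde\Delta^\top\rangle.$$

The matrix $WG=I-\langle W_\Omega\Omega^{-1}\rangle$ is bounded, as are $S$ and $\langle xx^\top\rangle$. The right side therefore has norm $\lesssim1+\|\tilde\Delta\|_N$. Using $\sigma\ge1/\varepsilon$, $\langle r\rangle=0$ and (S3), we obtain $\|\langle s\tilde\theta^\top\rangle\|_F\lesssim\varepsilon(1+\|\tilde\Delta\|_N)$. Consequently

$$\|\tilde\Delta\|_N+\|s\|_N+\|A^\top s^\perp\|_N\lesssim\delta,\qquad\|\Delta\|_N\lesssim\sqrt d+\delta.\tag{S7}$$

*Step 2: total leverage.* Write $A^\top r=A^\top w+A^\top s^\perp+A^\top\langle s\tilde\theta^\top\rangle\tilde\theta$. The last term has bounded norm, because $A^\top SA\preceq I$ and $A^\top\langle ww^\top\rangle A\preceq CI$. By (S3) and (S7),

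$$\operatorname{tr}(GS)=\|A^\top r\|_N^2\le\operatorname{tr}(G\langle W_{\Omega^*}\rangle)-cd+C\sqrt d(1+\delta)+C(1+\delta)^2.$$

We also have

$$W_\Omega-W_{\Omega^*}=W_\Omega(\Omega^{*-1}-\Omega^{-1})W_{\Omega^*},\qquad|\omega_{ij}-\omega_{ij}^*|\lesssim\min(1,|\Delta_{ij}|+\lambda_j).\tag{S8}$$

The column bound after (S2) then gives

$$|\operatorname{tr}\{G(W-\langle W_{\Omega^*}\rangle)\}|\lesssim\Big\langle\sum_j\lambda_j(|\Delta_{ij}|+\lambda_j)\Big\rangle\lesssim\delta(\sqrt d+\delta).$$

But $\operatorname{tr}(GS)=\operatorname{tr}(GW)$ by (3). It follows that $d\lesssim(1+\delta)^2\lesssim1+h+\varepsilon d$. Hence $d\lesssim1+h$, and $\rho^2\lesssim1+h$ by (S7).

*Step 3: exact rank.* Suppose that $\max_j\lambda_j\le c_*$. Then $h\le c_*d$. For small $c_*$ we obtain $\rho\lesssim1$ and $\delta^2\lesssim c_*+\varepsilon$. Lemma S1 gives $\operatorname{rank}A\ge K^*$.

Since $\min(1,\|x_i\|_\infty)^4\le\sum_j\min(x_{ij}^2,x_{ij}^4)$, the bounds (S3), (S7) and (S8) give $\langle\|\Omega-\Omega^*\|\rangle\lesssim\sqrt\delta$. Thus $\langle W_{\Omega^*}\rangle\preceq W+C\sqrt\delta\,W_0$.

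Take any $u\ne0$ with $u^\top\langle r\theta^\top\rangle=0$. Then $u^\top r=u^\top w^\perp+u^\top s^\perp$. Here $\|u^\top w^\perp\|_N\le\|u^\top w\|_N$, and

$$\|u^\top s^\perp\|_N^2\le(u^\top W_0u)\big(4\|s^\perp\|_N^2+\|A^\top s^\perp\|_N^2\big)\lesssim\delta^2\,u^\top W_0u.$$

By (S3), when $c_*$ and $\varepsilon$ are small,

$$u^\top Su\le u^\top Wu-(c-C\sqrt\delta)\,u^\top W_0u<u^\top Wu.$$

On the other hand, $S-W$ vanishes on the column space of $A$. That space therefore meets a subspace of codimension at most $K^*$ only at zero. So $\operatorname{rank}A=K^*$ and $U=0$.

Finally, Lemma S1 gives $\lambda_j\lesssim\varepsilon^2$, so $\delta=o(1)$. By (S3) and (S7), the matrix $[A_1T-A^*,\,b^*-b]=\langle\Delta\tilde\theta^\top\rangle$ has Frobenius norm $o(1)$. ∎

**Lemma S6.** *Any two fixed points with $\|S\|\le3$ and $\max_j\lambda_j\le c_*$ have the same $G$, $b$ and $\mathcal E$.*

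*Proof.* Reduce both to $K^*$ columns, and mark the second by primes. Put $A^+=(A^\top A)^{-1}A^\top$, $M=A^+A'$ and $t_0=A^+(b'-b)$. By Lemma S1, $M=TT'^{-1}+O(\varepsilon)$ and $t_0=O(\varepsilon)$. Thus $\Gamma=MM^\top$ lies between $I/2$ and $2I$.

Apply the change of latent variable $t\mapsto Mt-t_0$ to the second solution:

$$\mu^\circ=M\mu'-t_0,\quad\Sigma^\circ=M\Sigma'M^\top,\quad A^\circ=A'M^{-1},\quad b^\circ=b'-A^\circ t_0.$$

The distribution of its logits is unchanged. The differences $\dot A=A^\circ-A$ and $\dot b=b^\circ-b$ are orthogonal to the columns of $A$.

Let $L=\Sigma^{1/2}$ and $L^\circ=L(L^{-1}\Sigma^\circ L^{-1})^{1/2}$. Set $X=[\mu,L]$ and $Z=[m,AL]$, define $X^\circ$ and $Z^\circ$ likewise, and use dots for the differences. Then $\dot Z=A\dot X+\dot AX^\circ-[\dot b,0]$ and $\Gamma=\langle X^\circ X^{\circ\top}\rangle-\langle\mu^\circ\rangle\langle\mu^\circ\rangle^\top$. By orthogonality,

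$$\|\dot Z\|_N^2\ge\tfrac14\sigma^2\|\dot X\|_N^2+\tfrac12\|\dot A\|_F^2.\tag{S9}$$

The item terms of (2), maximized over $\xi$, form a strongly concave function of $Z$ with gradient $\mathcal R=[r,-\Omega AL]$. The fixed-point equations give

$$A^\top\mathcal R=[\mu,\,L-L^{-1}],\qquad\langle\mathcal RX^\top\rangle=0,\qquad\langle r\rangle=0,\qquad\langle\mathcal R\mathcal R^\top\rangle\preceq S+I/4.$$

So the item terms of the second solution exceed those of the first by at most

$$\langle\operatorname{tr}(X^\top\dot X)-\operatorname{tr}(L^{-1}\dot L)\rangle+C\|\dot A\|_F\|\dot X\|_N-c\|\dot Z\|_N^2.$$

By (3), $\langle KL(q)\rangle=-\langle\log\det L\rangle$ and $\langle KL(q')\rangle=\frac12\log\det\Gamma-\langle\log\det L^\circ\rangle$. Since $L^{-1}L^\circ$ is positive definite, $\log\det(L^{-1}L^\circ)\le\operatorname{tr}(L^{-1}\dot L)$. Also $\|\dot X\|_N\lesssim1$ and $\Gamma=I+\langle X\dot X^\top+\dot XX^\top\rangle+O(\|\dot X\|_N^2)$. Expanding $\log\det\Gamma$ gives

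$$\langle KL(q')-KL(q)\rangle\ge\langle\operatorname{tr}(X^\top\dot X)-\operatorname{tr}(L^{-1}\dot L)\rangle-C\|\dot X\|_N^2.$$

Subtracting and using (S9), we find $\mathcal E'-\mathcal E\le-(c-C\varepsilon)\|\dot Z\|_N^2$. Exchanging the two solutions gives $\mathcal E\le\mathcal E'$. So the values agree and $\dot Z=0$. Finally, $b=-\langle m\rangle$ and $G=\langle ZZ^\top\rangle-bb^\top$ are determined by $Z$. ∎

### S.4 Nearly Optimal Fixed Points

**Lemma S7.** *Let $0\le c_0\le1$. A fixed point with $\mathcal E\ge\mathcal E_{\max}-c_0$ satisfies $\|S\|\le3$ and $h\le Cc_0+o(1)$.*

*Proof.* For a unit vector $u$, the gain (5) is at least $\frac25u^\top Su-\frac18$. It is also at most $c_0\le1$. Hence $\|S\|\le3$, and Lemma S5 gives $\rho^2\lesssim1+h$.

*Step 1: a lower bound for the maximum.* Let $\mathcal E_0$ be the average log-likelihood at the true logits. Put $H_i=A^{*\top}\Omega_i^*A^*$ and $\chi=\frac12\langle e^\top x^*\rangle\ge0$. Evaluate (2), with optimal $\xi$, at

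$$A^*,\qquad b^*,\qquad\mu_i=\theta_i+(A^{*\top}F_iA^*)^{-1}A^{*\top}e_i,\qquad\Sigma_i=H_i^{-1}.$$

The logit means are $m^*+x^*$. Their variances $v^*$ satisfy $\sum_j\omega_{ij}^*v_{ij}^*=K^*$ and $v_{ij}^*\lesssim\varepsilon^2$, so $\|v_i^*\|\lesssim\varepsilon$. Entrywise, concavity of $\Psi$ and Taylor's theorem give

$$\begin{aligned}\Psi\{(m^*+x^*)^2+v^*\}\le{}&\Lambda(m^*)+\Lambda'(m^*)x^*+\tfrac12\Lambda''(m^*)x^{*2}+\tfrac12\omega^*v^*\\&+C\min(x^{*2},|x^*|^3)+Cv^*|x^*|.\end{aligned}$$

The last two terms sum over items to at most $C\varrho(\|x^*\|)+C\varepsilon\|x^*\|$, whose average is $o(1)$ by (S4). Also $\langle\|\mu\|^2+\operatorname{tr}\Sigma\rangle=K^*+o(1)$. Therefore

$$\mathcal E_{\max}-\mathcal E_0\ge\chi-\tfrac12K^*-\tfrac12\langle\log\det H\rangle-o(1).\tag{S10}$$

*Step 2: an upper bound at the fixed point.* Use the splitting of Lemma S1, and let $q^z$ be the marginal law of $z$. Given $z$, the vector $t$ has precision $Q=I+A_1^\top\Omega A_1$. By (3) and the block determinant formula,

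$$\langle KL(q)\rangle=\langle KL(q^z)\rangle+\tfrac12\langle\log\det Q\rangle,\qquad\langle KL(q^z)\rangle=-\tfrac12\langle\log\det\Sigma_{zz}\rangle\lesssim\|U\|_F^2.$$

The last inequality uses $\Sigma_{zz}^{-1}\preceq I+U^\top U/4$. Also $\langle E_q\|Uz\|^2\rangle=\|U\|_F^2$.

Define $\zeta=A_1E_q(t\mid z)+Uz-b-m^*$, a Gaussian vector with mean $\Delta$. Split $v=v'+v''$, where $v'$ is the diagonal of $A_1Q^{-1}A_1^\top$ and $v''$ contains the variances of $\zeta$. Entrywise, concavity and (S1) give

$$\Psi(m^2+v)\ge\Psi(m^2+v'')+\tfrac12\omega v'\ge E_q\Lambda(m^*+\zeta)+cv''^2+\tfrac12\omega v'.$$

Moreover, $\sum_j\omega_{ij}v_{ij}'=K^*-\operatorname{tr}Q_i^{-1}$ and $h\lesssim\langle\|v'\|^2+\|v''\|^2\rangle$. Put $\Phi=\langle E_q\ell(\zeta)-KL(q^z)\rangle$. Substituting into (2) and comparing with (S10) yields

$$ch\le\Phi-\chi+\tfrac12\langle\log\det H-\log\det Q\rangle+C\langle\operatorname{tr}Q^{-1}+\|v'\|^2\rangle+c_0+o(1).\tag{S11}$$

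We apply this inequality twice.

*Step 3: $\rho$ is bounded.* The terms $\operatorname{tr}Q^{-1}$ and $\|v'\|^2$ are bounded. Lemma S1 gives $H\preceq C(T^\top QT+\rho^2I)$. Since $\|T\|\le1$ and $Q\succeq I$, comparing ordered eigenvalues shows that $\log\det H-\log\det Q\le C(1+\log\rho)$.

Let $O$ be an orthonormal basis for the span of the columns of $A_1$ and $A^*$ and the vector $b-b^*$. It has $k\le2K^*+1$ columns. Then $\zeta=Oy+Uz$, where $y$ is affine in $z$ and $\langle E_q\|y\|^2\rangle\lesssim\rho^2$.

For $a\ge1$ and an independent $g\sim N(0,I_k)$, apply Lemma S4 with $M_i=I$, $B=0$, loading matrix $[aO,U]$ and latent vector $((y+g)/a,\,z)$. The divergence of this latent vector is at most $KL(q^z)+k\log a+E_q\|y\|^2/(2a^2)$. Adding $Og$ to $\zeta$ lowers $E\ell$ by at most $k/8$. Hence

$$\Phi\lesssim1+\log a+\rho^2/a^2+\varepsilon(a^2+\rho^2).$$

Combining this with (S11) and $\rho^2\lesssim1+h$ gives

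$$\rho^2\lesssim1+\log a+\log\rho+\rho^2/a^2+\varepsilon(a^2+\rho^2).$$

Choose $a$ to be a large constant. For small $\varepsilon$, it follows that $\rho\lesssim1$.

*Step 4: the terms involving $Q$ are negligible.* All of Lemma S1 now applies. In particular, $Q\succeq c\sigma^2I$ and $v_{ij}'\lesssim\varepsilon^2$. So $\operatorname{tr}Q^{-1}+\|v'\|^2=o(1)$.

Put $\hat H=A^{*\top}\Omega A^*$. Since $\|A_1T-A^*\|\lesssim1$ and $\sigma\ge1/\varepsilon$, we have $\hat H\preceq(1+C\varepsilon)T^\top QT$. By concavity and (S8),

$$\log\det H-\log\det\hat H\le\sum_j(\omega_{ij}^*-\omega_{ij})\,\alpha_j^{*\top}\hat H^{-1}\alpha_j^*\lesssim\varepsilon(\|\Delta_i\|+\sqrt h).$$

Here we used that the numbers $\alpha_j^{*\top}\hat H^{-1}\alpha_j^*$ are $O(\varepsilon^2)$ and have bounded sum. Thus $\langle\log\det H-\log\det Q\rangle\le o(1)$.

*Step 5: $\Phi\le\chi+o(1)$.* First we show that $\langle E_q\varrho(\|\zeta\|)\rangle=o(1)$. By (S6) and Lemma S1, $\tilde\Delta$ differs from $Gs-A_1T\theta$ by a vector of bounded norm. Hence, for each person,

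$$s^\top\tilde\Delta\ge\|A^\top s\|^2-C\|A^\top s\|-C\|s\|\ge-C-C\|s\|.$$

Together with (S6), this gives $\|\tilde\Delta\|\lesssim1+\|\nu\|$, and so $\|\Delta\|\lesssim1+\|x\|$. The vector $\zeta-\Delta$ is centered Gaussian with bounded total variance. Since $d\lesssim1$, (S4) applies to $x$. The claim follows from $\varrho(s_1+s_2)\le8\{\varrho(s_1)+\varrho(s_2)\}$.

Now write $\zeta=\Pi\zeta+y$. The vector $y$ lies in the column space of $A^*$, and $y^\top F\Pi\zeta=0$. Coordinate $j$ of the gradient of $\beta(\zeta)-\frac12\zeta^\top F\zeta$ is $O\{\min(|\zeta_j|,\zeta_j^2)\}$. Integrating from $\Pi\zeta$ to $\zeta$, and using $\|y\|_\infty\lesssim\varepsilon\|y\|\lesssim\varepsilon\|\zeta\|$, gives

$$\ell(\zeta)-\ell(\Pi\zeta)\le e^\top y-\tfrac12y^\top Fy+C\varrho(\|\zeta\|)\le\tfrac12e^\top x^*+C\varrho(\|\zeta\|).$$

It remains to show that $\langle E_q\ell(\Pi\zeta)-KL(q^z)\rangle\le o(1)$. Write $A_1=A^*T^{-1}+B_1$, where $\|B_1\|_F\lesssim1$. Since $\Pi A^*=0$,

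$$\Pi\zeta=\Pi\{B_1E_q(t\mid z)+b^*-b+Uz\}.$$

By Lemma S1, $E_q(t\mid z)-T\theta$ has root mean square $O(\varepsilon)$. Replacing $E_q(t\mid z)$ by $T\theta$ therefore changes $\langle E_q\ell\rangle$ by $O(\varepsilon)$. For the term $\beta$, this follows from its gradient bound. For the linear term, it follows from $\|B_1^\top\Pi^\top e\|_N\lesssim1$, which holds by (S4).

Lemma S4, with $M_i=\Pi_i$, $B=[B_1T,\,b^*-b]$ and $n\lesssim1$, gives the required bound. Substituting Steps 4 and 5 into (S11) completes the proof. ∎

### S.5 Proofs of the Theorems and Propositions

**Proof of Theorems 1 and 2.** Choose $c_0\le\min(1,c_*)$ so small that the term $Cc_0$ in Lemma S7 is at most $c_*^2/2$. Then take $\varepsilon$ small. By Lemma S7, every fixed point satisfying (b) has $\|S\|\le3$ and $\max_j\lambda_j\le\sqrt h\le c_*$. Every fixed point satisfying (c) has these two properties by assumption.

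A point attaining $\mathcal E_{\max}$ exists and is a fixed point. By Lemma S5 it has rank $K^*$ and satisfies (c). Hence $\mathcal E_{\max}$ is the maximum for every $K\ge K^*$. By Lemma S6, every fixed point satisfying (b) or (c) has the same $G$, $b$ and value as this one. This proves the equivalence in Theorem 2, and parts 1 and 2 of Theorem 1. Part 3 follows from Lemmas S1 and S5 when $\varepsilon$ is small in terms of $\epsilon_0$. The events used have joint probability at least $1-e^{-c_1N}$ for suitable $C_1$ and $c_1$.

For the last claim of Theorem 2, the iterates stay in a compact superlevel set. One cycle of the algorithm is a continuous map that strictly increases $\mathcal E$ except at fixed points. Every limit point is therefore a fixed point satisfying (b), and has $(G,b)=(\hat A\hat A^\top,\hat b)$. ∎

**Proof of Proposition 1.** Reduce the maximizer to $K^*$ columns. Put $m^\circ=AT\theta-b$ and $y=\mu-T\theta$, so that $m=m^\circ+Ay$. By Lemma S5, $\|m^\circ-m^*\|+\|v\|=o(1)$ for every person. Hence $\kappa-\psi(m^\circ)-e$ has bounded norm. Since $\mu=A^\top\{\kappa-\psi(m)\}$,

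$$-C\|y\|\le y^\top\mu\le(Ay)^\top\{\kappa-\psi(m^\circ)\}-c\|Ay\|^2.$$

So $\|Ay\|\lesssim1+\|P_Ae\|$, where $P_A$ projects onto the column space of $A$.

We have $\|P_A-P_{A^*}\|\lesssim1/\sigma$. By Hoeffding's inequality, $\max_i\|P_{A^*}e_i\|\lesssim\sqrt{\log N}$ with probability at least $1-1/N$. The rows of $A$ are bounded and its singular values are at least $\sigma/2$. Therefore

$$\max_{i,j}|m_{ij}-m_{ij}^*|\le o(1)+C(1+\sqrt{\log N})/\sigma+C\sqrt J/\sigma^2\le\tfrac12$$

when $C_1$ is large. Since $|m_{ij}^*|\le R-1$ and $v_{ij}=o(1)$, we obtain $m_{ij}^2+v_{ij}<R^2$. ∎

**Proof of Proposition 2.** Under the unperturbed model, the likelihood ratio of the perturbed model has second moment

$$\prod_{i,j}\exp\{\Lambda(m_{ij}^*+2u_{ij})-2\Lambda(m_{ij}^*+u_{ij})+\Lambda(m_{ij}^*)\}\le e^{c_1N/4}.$$

By the Cauchy–Schwarz inequality, the exceptional set of response matrices in Theorems 1 and 2 has perturbed probability at most $e^{c_1N/8-c_1N/2}\le e^{-c_1N/4}$. ∎

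**Proof of Proposition 3.** The standing size assumptions of S.1 are not used here. Suppose that a maximizer has rank $k<K$. By (5), $S\preceq I/4$. Since $S$ has rank at most $N$, we have $\|r\|_N^2=\operatorname{tr}S\le N/4$. Thus $m=\Omega^{-1}(\kappa-r)$ satisfies $\|m\|_N\lesssim\sqrt J$. Because $e_{ij}\kappa_{ij}=|e_{ij}|/2\ge c$,

$$\langle e^\top m\rangle\ge cJ-C\sqrt{NJ}\ge cJ/2$$

when $N/J$ is small.

The matrix $(m_{ij})$ has rank at most $k+1$. With probability at least $1-2e^{-J}$, the matrix $(e_{ij})$ has norm at most $C\sqrt J$. Hence $\langle e^\top m\rangle\lesssim J\sqrt{(k+1)/N}$. Comparing the two bounds gives $k+1\ge cN$. ∎
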